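# A SHORT PROOF OF THE OPTIMALITY OF SPLINE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear problem with finite radius of information and exactly one spline algorithm. Wasilkowski and Woźniakowski proved that this algorithm has deviation at most two, and that every other homogeneous algorithm has infinite deviation. We obtain the second assertion from one chain of inequalities, with no lemmas and no division into cases. If splines exist but uniqueness fails, the same chain determines the deviation of a homogeneous algorithm to within an additive two.

## 1. INTRODUCTION

Suppose that $Sf$ is to be recovered from data $y=\mathfrak Nf$ and the bound $\|Tf\|\le1$, where $S$, $\mathfrak N$ and $T$ are linear operators. An algorithm $\varphi$ returns an approximation $\varphi(y)$. Its deviation is the worst ratio, over all $y$, of its error at $y$ to the least error possible at $y$. A spline algorithm returns $S\sigma$, where $\sigma$ fits the data and minimizes $\|T\sigma\|$.

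The main theorem of Wasilkowski and Woźniakowski [78, Theorem 4.1] assumes that the radius of information is finite and that there is exactly one spline algorithm. It asserts that this algorithm has deviation at most two, and that no other homogeneous algorithm has finite deviation.

Their proof of the second assertion distinguishes three situations. An algorithm of infinite global error is excluded by the finiteness of the radius. If the global error is finite and $T\sigma=0$, a separate lemma applies, in which the data are multiplied by arbitrarily large scalars. If $T\sigma\ne0$, the data are divided by $\|T\sigma\|$. This raises two questions.

(1.1) Can a single argument replace these three?

(1.2) What does that argument give when the spline algorithm is not unique?

To answer them, we multiply a spline on which $\varphi$ errs by a factor $t$, and take $t$ as large as the constraint allows. One chain of inequalities shows both that a largest $t$ exists and that it yields a contradiction.

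The concept of deviation, the use of scaling, and the observation that the local radius vanishes when $\|T\sigma\|=1$ are all due to Wasilkowski and Woźniakowski [78]. Our contribution to the proof is an arrangement of these ideas that needs neither the cases, nor the lemma, nor the global error. Their proof, which is already short, is the simplest earlier one known to us. Spline algorithms are also treated in Traub and Woźniakowski [80, Chapter 4], whose text we have not compared.

The factor two is the standard bound for interpolatory algorithms; see Traub and Woźniakowski [77]. Algorithms of finite deviation are called pointwise near optimal by DeVore, Petrova and Wojtaszczyk [16]. Krieg and Kritzer [23, Proposition 1] construct homogeneous algorithms of nearly optimal global error, and they too separate the data of minimal seminorm zero from the rest. Krieg and Ullrich [26] give a recent account of spline and central algorithms.

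Sections 2 and 3 contain the definitions. Section 4 contains the whole proof and answers (1.1). For completeness, Section 5 gives the classical argument for the Hilbert case. Section 6 answers (1.2) and shows by two examples that neither upper bound in the chain can be spared. Section 7 is a summary. No result of the papers cited above is assumed.

## 2. BASIC CONCEPTS

Let $\mathfrak F_1$ be a real or complex linear space, and let $\mathfrak F_2$ and $\mathfrak F_4$ be normed spaces over the same field. Let $S:\mathfrak F_1\to\mathfrak F_2$ and $T:\mathfrak F_1\to\mathfrak F_4$ be linear. The *information operator* is $\mathfrak Nf=[L_1f,\dots,L_nf]$, where the $L_i$ are linear functionals. Put

$$\mathfrak F_0=\{f\in\mathfrak F_1:\|Tf\|\le1\},\qquad Y=\mathfrak N(\mathfrak F_0).$$

The elements and the solutions consistent with $y\in Y$ form the sets

$$V(y)=\{f\in\mathfrak F_0:\mathfrak Nf=y\},\qquad U(y)=SV(y).$$

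The *radius* of a nonempty set $A\subset\mathfrak F_2$ is $\operatorname{rad}A=\inf_{x\in\mathfrak F_2}\sup_{a\in A}\|x-a\|$. We keep the standing assumption of Wasilkowski and Woźniakowski [78] that the *radius of information* is finite:

$$r=\sup_{y\in Y}\operatorname{rad}U(y)<+\infty. \tag{2.1}$$

An *algorithm* is a map $\varphi:Y\to\mathfrak F_2$. Its *local error* is

$$e(\varphi,y)=\sup_{u\in U(y)}\|\varphi(y)-u\|.$$

It is *central* if $e(\varphi,y)=\operatorname{rad}U(y)$ for all $y\in Y$. We call it *homogeneous* if $\varphi(ty)=t\varphi(y)$ whenever $t>0$ and $y,ty\in Y$. This includes every algorithm that is homogeneous with respect to all scalars.

**Definition 2.1**

The *deviation* of $\varphi$ is

$$\operatorname{dev}(\varphi)=\sup_{y\in Y}\frac{e(\varphi,y)}{\operatorname{rad}U(y)},$$

where $0/0=1$ and $c/0=+\infty$ for $c>0$. ∎

## 3. SPLINES

**Definition 3.1**

A *spline interpolating $y$* is an element $\sigma$ that minimizes $\|T\sigma\|$ subject to $\mathfrak N\sigma=y$. Put

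$$W(y)=\{S\sigma:\sigma\text{ is a spline interpolating }y\}.$$

A *spline algorithm* is an algorithm with $\varphi(y)\in W(y)$ for every $y\in Y$. ∎

By minimality, a spline interpolating $y\in Y$ belongs to $V(y)$. Thus $W(y)\subset U(y)$.

**Remark 3.1**

Wasilkowski and Woźniakowski assume that $SP(Tf)$ is a singleton for each $f\in\mathfrak F_0$, where $P(Tf)$ is the set of minimizers of $\|Tf-Th\|$ over $h\in\ker\mathfrak N$. The elements with the same data as $f$ are the differences $f-h$ with $h\in\ker\mathfrak N$. Hence $W(\mathfrak Nf)=Sf-SP(Tf)$, and their assumption says exactly that $W(y)$ is a singleton for each $y\in Y$. ∎

## 4. SPLINE ALGORITHMS

**Theorem 4.1** (Wasilkowski and Woźniakowski)

Assume that $r<+\infty$ and that $W(y)$ is a singleton for every $y\in Y$. Let $\varphi$ be a homogeneous algorithm. If $\varphi$ is the spline algorithm, then $\operatorname{dev}(\varphi)\le2$. Otherwise $\operatorname{dev}(\varphi)=+\infty$.

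**Proof**

The value of the spline algorithm at $y$ lies in $U(y)$. By the triangle inequality, any two points of $U(y)$ are at most $2\operatorname{rad}U(y)$ apart. This gives the first assertion.

Suppose that $D=\operatorname{dev}(\varphi)$ is finite, but $d=\|\varphi(y)-S\sigma\|>0$ for a spline $\sigma$ interpolating some $y\in Y$. For every $t>0$ with $t\|T\sigma\|\le1$ we have $t\sigma\in V(ty)$, so

$$0<td=\|\varphi(ty)-S(t\sigma)\|\le D\operatorname{rad}U(ty)\le Dr. \tag{4.1}$$

These $t$ are therefore bounded, so there is a largest one, $t=1/\|T\sigma\|$. For this $t$, the condition $f\in V(ty)$ reads $\mathfrak N(f/t)=y$ and $\|T(f/t)\|\le\|T\sigma\|$. It says that $f/t$ is a spline interpolating $y$. Hence

$$U(ty)=tW(y). \tag{4.2}$$

This set is a single point and has radius zero, contrary to (4.1). ∎

## 5. SPLINE ALGORITHMS IN THE HILBERT CASE

In a Hilbert space the constant two improves to one, as shown in Wasilkowski and Woźniakowski [78, Theorem 5.1]. The proof below is the hypercircle argument, see Golomb and Weinberger [59], and we claim no novelty for it.

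**Theorem 5.1**

Assume that $r<+\infty$, that $\mathfrak F_4$ is a Hilbert space, and that $T(\ker\mathfrak N)$ is closed. Then there is exactly one spline algorithm $\varphi^s$, and it is linear and central. If $\sigma$ is a spline interpolating $y\in Y$, then

$$e(\varphi^s,y)=r\sqrt{1-\|T\sigma\|^2},\qquad r=\sup\{\|Sh\|:h\in\ker\mathfrak N,\ \|Th\|\le1\}.$$

**Proof**

Take $f$ with $\mathfrak Nf=y$. Let $Th_0$, where $h_0\in\ker\mathfrak N$, be the orthogonal projection of $Tf$ onto $T(\ker\mathfrak N)$. Then $\sigma=f-h_0$ satisfies $\mathfrak N\sigma=y$ and $T\sigma\perp T(\ker\mathfrak N)$, so

$$\|T(\sigma+h)\|^2=\|T\sigma\|^2+\|Th\|^2,\qquad h\in\ker\mathfrak N. \tag{5.1}$$

Thus the splines interpolating $y$ are the elements $\sigma+h$ with $h\in\ker\mathfrak N\cap\ker T$. For such $h$, all multiples of $Sh$ lie in the bounded set $U(0)$, so $Sh=0$. Hence $W(y)=\{S\sigma\}$. Interpolation and orthogonality are preserved by linear combinations, so $\varphi^s$ is linear.

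Put $\rho=\sqrt{1-\|T\sigma\|^2}$. By (5.1),

$$U(y)=S\sigma+\{Sh:h\in\ker\mathfrak N,\ \|Th\|\le\rho\}=S\sigma+\rho\,U(0).$$

For $\rho=0$ the last equality holds because $S$ vanishes on $\ker\mathfrak N\cap\ker T$.

Since $U(0)=-U(0)$ and $2\|u\|\le\|x-u\|+\|x+u\|$ for all $x$ and $u$, we have $\operatorname{rad}U(0)=\sup_{u\in U(0)}\|u\|$. Consequently

$$e(\varphi^s,y)=\operatorname{rad}U(y)=\rho\operatorname{rad}U(0).$$

Finally $\rho\le1$, with equality at $y=0$, so $r=\operatorname{rad}U(0)$. ∎

## 6. SPLINE ALGORITHMS IN THE GENERAL CASE

We now allow $W(y)$ to contain several points. The following quantity measures the deviation on splines alone:

$$K(\varphi)=\inf\{c\ge0:\ \|\varphi(y)-w\|\le c\operatorname{rad}W(y)\ \text{ for all }y\in Y,\ w\in W(y)\}.$$

Here $\inf\emptyset=+\infty$.

**Theorem 6.1**

Assume that $r<+\infty$ and that $W(y)$ is nonempty for every $y\in Y$. Then every homogeneous algorithm $\varphi$ satisfies

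$$K(\varphi)\le\operatorname{dev}(\varphi)\le K(\varphi)+2.$$

**Proof**

For the first inequality we may assume that $D=\operatorname{dev}(\varphi)$ is finite. Let $\sigma$ be a spline interpolating $y\in Y$, with $d=\|\varphi(y)-S\sigma\|>0$. Uniqueness was not used in deriving (4.1) and (4.2). Together they give $td\le Dt\operatorname{rad}W(y)$, so $d\le D\operatorname{rad}W(y)$. This is also true when $d=0$, and hence $K(\varphi)\le D$.

For the second inequality we may assume that $K(\varphi)$ is finite. Take $w\in W(y)\subset U(y)$. For every $u\in U(y)$,

$$\|\varphi(y)-u\|\le\|\varphi(y)-w\|+\|w-u\|\le(K(\varphi)+2)\operatorname{rad}U(y).\qquad∎$$

If every $W(y)$ is a singleton, then $K(\varphi)$ is zero for the spline algorithm and infinite for all others. So Theorem 6.1 contains Theorem 4.1.

The chain (4.1) uses two consequences of finite deviation: the local error is bounded, and it vanishes wherever the local radius vanishes. The following examples, over the real field, show that neither alone forces a linear algorithm to be the spline algorithm.

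**Example 6.1**

Let $\mathfrak F_1=\mathbb R^2$, $\mathfrak Nf=f_1$ and $Sf=Tf=f_2$. Then $Y=\mathbb R$, $U(y)=[-1,1]$ and $W(y)=\{0\}$. No local radius vanishes, so the second consequence holds for every algorithm. The linear nonspline algorithm $\varphi(y)=y$ has $e(\varphi,y)=1+|y|$. It is excluded only because its error is unbounded. ∎

**Example 6.2**

Let $\mathfrak F_2=\ell_\infty$, with unit vectors $e_1,e_2,\dots$, and let $\mathfrak F_1=\mathfrak F_4=\mathbb R\times\ell_\infty$ with the norm

$$\|(a,h)\|=\max\Big\{\|h\|_\infty,\ |a|+\sup_{k\ge1}\frac{|h_k|}{k}\Big\}.$$

Take $T=I$, $\mathfrak N(a,h)=a$ and $S(a,h)=h$. Then $Y=[-1,1]$, and the only spline interpolating $y$ is $(y,0)$.

Every $U(y)$ lies in the unit ball of $\ell_\infty$. If $|y|<1$, then $U(y)$ contains $\pm e_k$ as soon as $1/k\le1-|y|$, so $\operatorname{rad}U(y)=1$.

The linear nonspline algorithm $\varphi(y)=ye_1$ has local error at most two everywhere. It therefore satisfies $e(\varphi,y)\le2\operatorname{rad}U(y)$ for all $|y|<1$. It is excluded only at $y=\pm1$, where $U(y)=\{0\}$ and its error is one. In particular, the largest $t$ in (4.1) must itself be used, since values approaching it give no contradiction here. ∎

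## 7. SUMMARY

Assume that the radius of information is finite and that splines exist. If the spline algorithm is unique, the chain (4.1) excludes every other homogeneous algorithm of finite deviation. Its last term bounds the scale $t$, and the preceding term vanishes at the largest scale. This answers (1.1).

Without uniqueness, the same chain and the triangle inequality show that the deviation of a homogeneous algorithm lies between $K(\varphi)$ and $K(\varphi)+2$. This answers (1.2).

## References

**DeVore, Petrova and Wojtaszczyk [16]** DeVore, R., G. Petrova and P. Wojtaszczyk, "Data Assimilation and Sampling in Banach Spaces," arXiv:1602.06342, 2016.

**Golomb and Weinberger [59]** Golomb, M. and H. F. Weinberger, "Optimal Approximation and Error Bounds," in *On Numerical Approximation*, R. E. Langer ed., University of Wisconsin Press, Madison, 1959, 117–190.

**Krieg and Kritzer [23]** Krieg, D. and P. Kritzer, "Homogeneous Algorithms and Solvable Problems on Cones," arXiv:2311.15767, 2023.

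**Krieg and Ullrich [26]** Krieg, D. and M. Ullrich, "Approximation of Functions: Optimal Sampling and Complexity," arXiv:2602.02066, 2026.

**Traub and Woźniakowski [77]** Traub, J. F. and H. Woźniakowski, "General Theory of Optimal Error Algorithms and Analytic Complexity, Part A: General Information Model," Department of Computer Science Report, Carnegie-Mellon University, 1977.

**Traub and Woźniakowski [80]** Traub, J. F. and H. Woźniakowski, *A General Theory of Optimal Algorithms*, Academic Press, New York, 1980.

**Wasilkowski and Woźniakowski [78]** Wasilkowski, G. W. and H. Woźniakowski, "Optimality of Spline Algorithms," Report CMU-CS-79-104, Carnegie-Mellon University, December 1978.
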